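\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\kk}{\mathrm{k}}
\newcommand{\gtv}{\mathrm{gTV}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Proj}{\mathrm{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Three Learning Rates for Multi-Kernel Regression with Adaptive Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what kernel regression gains in high dimension when its centers are learned through generalized total-variation (gTV) regularization. With $M$ samples from an arbitrary input distribution on $\R^d$, the gTV estimator learns its unit ball with squared error $d^{1/3}M^{-2/3}$, up to logarithms. For separable kernels, this is minimax optimal, while linear estimators cannot improve on $M^{-1/2}$. For the same kernels, we construct a polynomial-time estimator with the rate $M^{-3/5}$, and we prove that this exponent is optimal in polynomial time if tensor PCA is hard. Finally, we consider radial kernels on the sphere, at sample sizes where kernel ridge regression learns polynomials of degree $\ell$. There, the gTV estimator learns multi-index functions exactly up to degree $2\ell$, and no choice of radial kernels takes it further.
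\end{abstract}

\section{Introduction}

In supervised learning, one estimates a function $f_0:\R^d\to\R$ from $M$ noisy samples $(\x_m,y_m)$. Kernel methods return a linear combination of shifted kernels. They differ in where they place these kernels.

\subsection{Fixed and Adaptive Centers}

Kernel ridge regression, the generalized LASSO, and multiple-kernel learning all center their kernels on the data. Aziznejad and Unser \cite{AU} proposed to learn the centers. Given kernels $\kk_1,\ldots,\kk_N$, set
\[
\|f\|_{\gtv}=\inf\Big\{\sum_{n=1}^N\|w_n\|_{\mathcal M}:\ f=\sum_{n=1}^N\int_{\R^d}\kk_n(\cdot,\z)\,\mathrm{d}w_n(\z)\Big\},
\]
where $\|\cdot\|_{\mathcal M}$ is the total-variation norm of a measure. With the quadratic loss, their estimator is
\begin{equation}\label{Pb:gTV}
\hat f\in\arg\min_f\Big(\sum_{m=1}^M (f(\x_m)-y_m)^2+\lambda\|f\|_{\gtv}\Big).
\end{equation}
In \cite{AU}, $\kk_n$ is the Green's function of an operator $\mathrm L_n$, and $w_n=\mathrm L_n\{f_n\}$ with $f=\sum_nf_n$. The form above is equivalent and also makes sense for Gaussian kernels.

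Their representer theorem provides a solution with at most $M$ kernels at adaptive positions. They show numerically that it can outperform the three fixed-center methods when $d=1$, and they leave efficient computation in high dimension open. This raises two questions. How much data does the freedom of the centers save? How much of the saving remains in polynomial time?

\subsection{Learning Rates in High Dimension}

The unit gTV ball lies in the unit ball of the reproducing-kernel Hilbert space of $\sum_n\kk_n$. Hence, ridge regression already learns it at the rate $M^{-1/2}$ \cite{MR}. The general theory of continuous dictionaries gives the same rate for measure-norm regularization \cite{Bach}. For ReLU dictionaries, the optimal exponent does tend to $1/2$ as $d$ grows \cite{PN}. The analyses of $\ell_1$-regularized kernel schemes in \cite{SFZ,SZ} rely on capacity assumptions that involve the smoothness of the kernel and the domain. None of these results shows a better exponent that persists in high dimension.

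On the sphere, the limits of fixed centers are known precisely. Ghorbani, Mei, Misiakiewicz, and Montanari \cite{GMMM} proved that kernel ridge regression with $d^{\ell+\delta}\le M\le d^{\ell+1-\delta}$ learns the part of $f_0$ of degree at most $\ell$, and nothing else.

What distinguishes a kernel dictionary from a general one is positive-definiteness. Smola {\it et al.}\ \cite{SESW} used it to bound the entropy of convex combinations of kernels in terms of eigenvalues. Phillips and Tai \cite{PT} used it to approximate such combinations within $\varepsilon$ by about $\sqrt d/\varepsilon$ terms. Their theorem is the closest precursor of our first upper bound. Combined with a covering argument, it would yield the exponent $2/3$ with a larger power of $d$, although we have not seen this stated.

\subsection{Our Contribution}

Consider the risk bounds of the form $\mathrm{poly}(d,\log M)\,M^{-b}$ that hold on the unit gTV ball for all input distributions. For separable kernels, which include the super-exponential kernels of \cite{AU}, Theorem \ref{Thm:Main} identifies the best exponent $b$ in three classes of estimators.
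\begin{center}
\begin{tabular}{l c l}
\hline\hline
Estimators & Best exponent & Attained by\\ \hline
Linear & $1/2$ & kernel ridge regression\\
Polynomial-time & $3/5$ & a semidefinite relaxation of \eqref{Pb:gTV}\\
All & $2/3$ & the gTV estimator \eqref{Pb:gTV}\\
\hline\hline
\end{tabular}
\end{center}
The optimality of $3/5$ assumes a weak form of the hardness of tensor PCA. The other statements are unconditional.

Our second result, Theorem \ref{Thm:Sphere}, is the counterpart of \cite{GMMM} for adaptive centers. For targets that depend on a few unknown directions, \eqref{Pb:gTV} learns exactly twice the degree that ridge regression learns with the same radial kernel.

\subsection{Roadmap}

Section 2 fixes the setting. In Section 3, we study the gTV ball restricted to a finite set of points. We prove the three rates in Section 4. Section 5 treats the sphere and discusses the scope of the results.

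\section{Preliminaries}

\subsection{Kernels}

\begin{definition}
A kernel is \emph{separable} if $\kk(\x,\z)=\prod_{a=1}^d\rho(x_a-z_a)$, where the profile $\rho\in\mathcal C_0(\R)$ is even, positive-definite, of bounded variation, and such that $\rho(0)=1$. It is \emph{radial} if $\kk(\x,\z)=\int \mathrm e^{-\gamma\|\x-\z\|_2^2}\,\mathrm d\nu(\gamma)$ for a nonzero positive measure $\nu$ on $(0,\infty)$ of mass at most $1$.
\end{definition}

The super-exponential kernels $\exp(-\gamma\|\x-\z\|_\alpha^\alpha)$, $0<\alpha<2$, are separable. The normalized Bessel potentials of \cite{AU} are radial, and Gaussians are both. Every such kernel can be written as $\ip{\varphi(\x)}{\varphi(\z)}$, where $\varphi$ takes values in the unit ball of a Hilbert space.

We assume that $M\ge3$ and write $\Lambda=1+\log(NMd)$. The constants $C,c>0$ may change from line to line. They may depend on the variation of the profiles, which is $2$ for all super-exponential and Gaussian kernels. They never depend on $d$, $M$, $N$, or the distribution. We denote by $[t]_T$ the projection of $t$ onto $[-T,T]$.

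\subsection{Statistical and Computational Model}

The pairs $(\x_m,y_m)\in\R^d\times[-1,1]$ are i.i.d., and $f_0(\x)=\E[y|\x]$. The norm $\|\cdot\|$ is the $L_2$ norm for the law of $\x$. Minimizers are assumed to be chosen measurably. For an estimator $\tilde f$, we define
\[
\Risk_R(\tilde f)=\sup\E\|\tilde f-f_0\|^2,
\]
where the supremum is over all laws of $(\x,y)$ for which a version of $f_0$ satisfies $\|f_0\|_{\gtv}\le R$. An estimator is \emph{linear} if it is linear in $(y_m)$, with an arbitrary dependence on the inputs.

An estimator is \emph{polynomial-time} if a randomized algorithm evaluates it at any given point in time polynomial in $(M,N,d)$. We work in real arithmetic and treat symmetric eigendecomposition and Gaussian sampling as polynomial-time operations. In computational statements, we assume the same of evaluating $\rho$ and of finding its first crossing of a given level. Both are explicit for super-exponential and Gaussian profiles.

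\begin{hypothesis}\label{Hyp}
Let $\mathbf G\in(\R^n)^{\otimes j}$ have independent standard Gaussian entries, and let $\Theta=\theta_1\otimes\cdots\otimes\theta_j$, with $\theta_1,\ldots,\theta_j$ independent and uniform in $\{\pm1\}^n$. For infinitely many orders $j$, no randomized test that runs in time polynomial in $n$ distinguishes $\mathbf T=\mathbf G$ from $\mathbf T=n^{-j/4-1}\Theta+\mathbf G$ with error probabilities that tend to zero.
\end{hypothesis}

This is the tensor PCA problem \cite{RM}. The usual conjecture, supported by sum-of-squares and low-degree lower bounds \cite{HKP,KWB}, places the threshold at the amplitude $n^{-j/4}$. We only assume hardness a factor $n$ below it.

\subsection{Gaussian Widths}

The width of a bounded set $K$ is $\mathrm w(K)=\E\sup_{u\in K}\ip gu$, where $g$ is a standard Gaussian vector. We use three known facts.
\begin{enumerate}[label=(G\arabic*)]
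\item If $\psi$ is $L$-Lipschitz, then $\mathrm w(\psi(K))\le L\,\mathrm w(K)$. This follows from the Sudakov--Fernique inequality \cite{Ver}.\label{G1}
\item $\E\exp\big(\sup_{u\in K}(\ip gu-\|u\|_2^2/2)\big)\le \exp(\mathrm w(K))$ \cite{Vit}.\label{G2}
\item If the $p\times p$ matrices $\mathbf A_i$ satisfy $\sum_i\mathbf A_i\mathbf A_i^T\preceq\vartheta\mathbf I$ and $\sum_i\mathbf A_i^T\mathbf A_i\preceq\vartheta\mathbf I$, then $\mathbb P(\|\sum_ig_i\mathbf A_i\|_{\rm op}\ge t)\le2p\,\mathrm e^{-t^2/(2\vartheta)}$ \cite{Tro}.\label{G3}
\end{enumerate}

\section{Geometry of the Sampled gTV Ball}

Fix points $\x_1,\ldots,\x_{2M}$. Half of them will serve for training and half for testing. We call the vectors $(\kk_n(\x_i,\z))_{i\le2M}$ \emph{atoms}. The sampled ball
\[
B_0=\{(f(\x_i))_{i\le 2M}:\|f\|_{\gtv}\le1\}\subseteq[-1,1]^{2M}
\]
is the convex hull of the atoms and their negatives. It is compact because the kernels are continuous and vanish at infinity.

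\begin{definition}
Let $r,W\ge1$. A set $B\subseteq\R^{2M}$ is \emph{$(r,W)$-flat} if $B\subseteq V+K$ for a subspace $V$ of dimension at most $r$ and a symmetric set $K$ with $\mathrm w(K)\le W$.
\end{definition}

Flatness yields risk bounds. Removing a subspace before bounding the noise is a device from the analysis of the LASSO \cite{DHL}. In Appendix \ref{App:Oracle}, we combine it with offset symmetrization \cite{LRS} to prove the following statement.

\begin{proposition}\label{Prop:Oracle}
Let $(\x_i,y_i)_{i\le2M}$ be i.i.d., and let $I$ be an independent uniformly random set of $M$ indices. Let $B$ be a compact, convex, symmetric set that depends only on the inputs, with $B_0\subseteq B\subseteq[-1,1]^{2M}$, and denote its gauge by $|\cdot|_B$. Suppose that $\hat u$ minimizes
\begin{equation}\label{Pb:Gauge}
\sum_{i\in I}(u_i-y_i)^2+\lambda|u|_B
\end{equation}
up to an additive error of $1$. For all $T\ge1$ and $\eta\in(0,1/2]$, there is $C=C(T,\eta)$ with the following property. If $B$ is $(r,W)$-flat with probability at least $1-\delta$ and $\lambda\ge CW$, then
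\begin{multline*}
\frac{1-\eta}{M}\,\E\sum_{i\notin I}\big([\hat u_i]_T-f_0(\x_i)\big)^2\\
\le\inf_f\Big(\|f-f_0\|^2+\frac\lambda M\|f\|_{\gtv}\Big)+C\Big(\frac{r\log M}{M}+\delta\Big).
\end{multline*}
\end{proposition}

For $B=B_0$, one can take $\hat u=(\hat f(\x_i))_i$, where $\hat f$ solves \eqref{Pb:gTV} on the pairs indexed by $I$. The left-hand side is then $(1-\eta)\E\|[\hat f]_T-f_0\|^2$.

We now show that $B_0$ is flat for every configuration of points and that it has a flat relaxation that is tractable. The relaxation borrows the sequential truncations of the tensor-train decomposition \cite{Ose} and the use of balanced matrix unfoldings \cite{MHWG}.

\begin{theorem}\label{Thm:Flat}
Let $\x_1,\ldots,\x_{2M}\in\R^d$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item If each kernel is separable or radial, then $B_0$ is $(r,C\sqrt{Nd\Lambda M/r})$-flat for every integer $1\le r\le2M$.
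\item If each kernel is separable, then, for every integer $1\le D\le M$, there is a compact, convex, symmetric set $B_1$ with $B_0\subseteq B_1\subseteq[-1,1]^{2M}$ that is
\[
\big(CNd\Lambda D^2,\ Cd\Lambda^{3/2}\sqrt{M/D}\big)\text{-flat}.
\]
It has a semidefinite representation that is computable in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\mathbf G$ be the sum of the $N$ Gram matrices, whose trace is at most $2MN$. Let $V$ be spanned by its $r$ leading eigenvectors, and let $\Pi$ project onto $V^\perp$. The Cauchy--Schwarz inequality in feature space gives $uu^T\preceq\mathbf G$ for every atom $u$. Hence,
\begin{equation}\label{Eq:Tail}
\|\Pi u\|_2^2\le\|\Pi\mathbf G\Pi\|_{\rm op}\le 2MN/r.
\end{equation}

Next, the atoms have a $(1/M)$-net of size $\mathrm e^{Cd\Lambda}$ for $\|\cdot\|_\infty$. For a separable kernel, the curve $z_a\mapsto(\rho(x_{i,a}-z_a))_i$ has length at most $CM$ in this norm. It therefore has a $1/(Md)$-net of size $CM^2d$, and we take the product of these $d$ nets. For a radial kernel, an atom is determined within $1/M$ by which of the $2M^2$ balls $\{\kk(\x_i,\cdot)\ge l/M\}$, $1\le l\le M$, contain $\z$. By Sauer's lemma, there are at most $(2M^2+1)^{d+2}$ such patterns.

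We have $B_0\subseteq V+\Pi B_0$. By \eqref{Eq:Tail} and the Gaussian maximal inequality,
\[
\mathrm w(\Pi B_0)\le C\sqrt{d\Lambda MN/r}+M^{-1}\E\|\Pi g\|_1,
\]
and the last term is at most $2$.

(ii) Set $\vartheta=2M/D$. Let $(e_i)_{i\in J}$ be vectors of norm at most $1$ in a Hilbert space. To \emph{split} this family is to write $e_i=e_i^\flat+e_i^\sharp$, where $e_i^\flat$ is the projection of $e_i$ onto the eigenspaces of $\sum_ie_ie_i^T$ with eigenvalues larger than $\vartheta$. Both parts have norm at most $1$ and lie in the span of the family. Moreover,
\begin{equation}\label{Eq:Split}
\dim\mathrm{span}(e_i^\flat)\le|J|/\vartheta,\qquad\sum_ie_i^\sharp(e_i^\sharp)^T\preceq\vartheta\,\mathbf I.
\end{equation}
We call a family in the unit ball \emph{light} if it satisfies the second inequality. A \emph{light product} is a vector $(\ip{e_i}{u}\ip{e_i'}{v})_i$, where $(e_i)$ and $(e'_i)$ are light and $u,v$ have norm at most $1$.

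{\bf Telescoping over the Coordinates.} Fix one kernel, and let $\varphi$ be a feature map of its profile. Write $\varphi_{\le a}(\x)=\bigotimes_{b\le a}\varphi(x_b)$ and $\varphi_{>a}(\x)=\bigotimes_{b>a}\varphi(x_b)$, an empty product being $1$. Starting from $s_{0,i}=1$, we split, for $a=1,\ldots,d$,
\[
s_{a-1,i}\otimes\varphi(x_{i,a})=s_{a,i}+\tilde s_{a,i},\qquad \varphi_{>a}(\x_i)=t_{a,i}+\tilde t_{a,i}.
\]
The families $\tilde s_a,\tilde t_a$ are light, while $s_a$ and $t_a$ each span at most $D$ dimensions.

Given a center $\z$, set $u_a=\varphi_{\le a}(\z)$, $v_a=\varphi_{>a}(\z)$, and $q_a=\ip{s_{a,i}}{u_a}\ip{\varphi_{>a}(\x_i)}{v_a}$. Then $q_0=\kk(\x_i,\z)$ and $q_{a-1}-q_a=\ip{\tilde s_{a,i}}{u_a}\ip{t_{a,i}+\tilde t_{a,i}}{v_a}$. We sum over $a$ and substitute the definition of $\tilde s_{a,i}$ in the term that contains $t_{a,i}$. This gives
\begin{align}
\kk(\x_i,\z)={}&\ip{s_{d,i}}{u_d}-\sum_a\ip{s_{a,i}}{u_a}\ip{t_{a,i}}{v_a}+\sum_a\ip{\tilde s_{a,i}}{u_a}\ip{\tilde t_{a,i}}{v_a}\nonumber\\
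&+\sum_a\rho(x_{i,a}-z_a)\ip{s_{a-1,i}}{u_{a-1}}\ip{t_{a,i}}{v_a}.\label{Eq:Telescope}
\end{align}
As vectors indexed by $i$, the first two terms lie in a space of dimension at most $D+dD^2$ that does not depend on $\z$. The third is a sum of $d$ light products.

{\bf The Last Sum.} Fix $a$ and sort the points by their $a$th coordinate. By Abel summation, $(\rho(x_{i,a}-z_a))_i$ is a combination of indicators of initial segments, with coefficients whose $\ell_1$ norm is at most the variation of $\rho$. Each initial segment is a disjoint union of at most $C\Lambda$ dyadic blocks of indices.

On each dyadic block $J$, we split $(s_{a-1,i})_{i\in J}$ and $(t_{a,i})_{i\in J}$, and we extend all families by zero outside $J$. Omitting the indices, we have
\[
\ip su\ip tv=\ip{s^\sharp}u\ip{t^\sharp}v+\ip{s^\flat}u\ip tv+\ip{s^\sharp}u\ip{t^\flat}v.
\]
The first term is a light product. By \eqref{Eq:Split}, the other two lie in a space of dimension at most $2D|J|/\vartheta$ that does not depend on $u,v$. These dimensions add up to at most $2D^2$ on each of the $C\Lambda$ dyadic levels.

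{\bf The Relaxation.} Collecting all kernels, we obtain a subspace $V$ of dimension at most $CNd\Lambda D^2$ and at most $5NdM$ pairs $(e_{l,i})_i$, $(e'_{l,i})_i$ of light families. Modulo $V$, every atom is a combination of light products of these pairs, with coefficients of $\ell_1$ norm at most $Cd\Lambda$. We represent each family isometrically in $\R^{2M}$ and define
\[
K=\Big\{\Big(\sum_le_{l,i}^T\mathbf Z_le'_{l,i}\Big)_i:\ \sum_l\|\mathbf Z_l\|_{\rm nuc}\le Cd\Lambda\Big\},\qquad B_1=(V+K)\cap[-1,1]^{2M},
\]
where $\|\cdot\|_{\rm nuc}$ is the nuclear norm. Then $B_0\subseteq B_1$. By \ref{G3} and a union bound,
\[
\mathrm w(K)=Cd\Lambda\,\E\max_l\Big\|\sum_ig_ie_{l,i}(e'_{l,i})^T\Big\|_{\rm op}\le Cd\Lambda\sqrt{\vartheta\Lambda}.
\]

The construction only requires Gram matrices of size at most $2M$. A tensor product multiplies them entrywise, and a split cuts the spectrum at $\vartheta$. The span of the vectors $(\ip{e_i}u\ip{e_i'}v)_i$ is the range of the entrywise product of the two Gram matrices. Finally, the nuclear norm is semidefinite-representable.
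\end{proof}

Our lower bounds rest on a statement in the opposite direction: for suitable points, the sampled ball contains a slightly distorted cube.

\begin{lemma}\label{Lem:Cube}
Let $n$ be a power of two, let $\mathbf H$ be an $n\times n$ Hadamard matrix, and let $\kk$ be a separable kernel on $\R^n$. There are distinct points $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_n$ such that, for every $\psi\in\R^n$ with $\|\psi\|_\infty\le1/(2n)$, some $f$ with $\|f\|_{\gtv}\le1$ satisfies
\[
f(\boldsymbol\xi_i)=\mathrm e^{-1}\sinh([\mathbf H\psi]_i),\qquad i=1,\ldots,n.
\]
\end{lemma}

\begin{proof}
Let $h>0$ be the smallest solution of $\rho(2h)=\mathrm e^{-1/n}$, and let $\boldsymbol\xi_i$ be $h$ times the $i$th row of $\mathbf H$. For $|z|\le h$, write $\log\rho(\pm h-z)=-\alpha(z)\pm\beta(z)$. The function $\alpha$ is even, with values in $[0,1/n]$. The function $\beta$ is odd and continuous, with $\beta(h)=1/(2n)$. We can thus choose $\z$ with $\beta(z_a)=\psi_a$ for all $a$. With $A=\sum_a\alpha(z_a)\le1$, we get $\kk(\boldsymbol\xi_i,\pm\z)=\exp(-A\pm[\mathbf H\psi]_i)$. Take $f=\frac12\mathrm e^{A-1}(\kk(\cdot,\z)-\kk(\cdot,-\z))$.
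\end{proof}

\section{The Three Rates}

\begin{theorem}[Learning rates with adaptive centers]\label{Thm:Main}
Let $R\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If each kernel is separable or radial, then any solution of \eqref{Pb:gTV} with $\lambda=C(NdM\Lambda^2/R)^{1/3}$ satisfies
\[
\Risk_R([\hat f]_1)\le C(Nd)^{1/3}(R\Lambda/M)^{2/3}.
\]
\item If each kernel is separable, then there is a polynomial-time estimator with
\[
\Risk_R\le Cd\Lambda^2\big(N^{1/5}R^{4/5}M^{-3/5}+N/M\big).
\]
\end{enumerate}
Conversely, suppose that $\kk_1$ is separable.
\begin{enumerate}[label=(\roman*),resume]
\item If $M\ge Rd^2$, then every estimator has $\Risk_R\ge c\,d^{1/3}(R/M)^{2/3}$.
\item Every linear estimator has $\Risk_1\ge cM^{-1/2}$.
\item Fix the profile of $\kk_1$, let $N=1$, and assume Hypothesis \ref{Hyp}. There are no constants $C_0,\varepsilon>0$ for which a polynomial-time estimator satisfies $\Risk_1\le C_0d^{C_0}M^{-3/5-\varepsilon}$ for all $d$ and $M$.
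\end{enumerate}
\end{theorem}

\begin{proof}
We prove the two upper bounds first and then the three lower bounds.

\textbf{Part 1: Upper Bounds.} We apply Proposition \ref{Prop:Oracle} with $T=1$, $\eta=1/2$, and $f=f_0$. It bounds the risk by $C(\lambda R+r\Lambda)/M$. For (i), we use Theorem \ref{Thm:Flat}(i) with $r=\lceil(R^2NdM/\Lambda)^{1/3}\rceil$. If $r>2M$, the claim is trivial because the risk never exceeds $4$.

For (ii), we predict at a point $\x$ as follows. We take $M$ labeled samples, $M-1$ further inputs, and $\x$, and we list these $2M$ points in random order. We build $B_1$ with $D=\lceil(R\sqrt M/N)^{2/5}\rceil$, the claim being trivial if $D>M$. We then solve \eqref{Pb:Gauge} with $\lambda=Cd\Lambda^{3/2}\sqrt{M/D}$, where $I$ indexes the labeled points, and we return the clipped entry of $\hat u$ at $\x$.

Since a minimizer has gauge at most $2M$, this is a semidefinite program whose variables can be polynomially bounded. Its feasible set contains a ball of inverse-polynomial radius, so accuracy $1$ is reached in polynomial time. For a fresh $\x$, the position of $\x$ is uniform outside $I$. Hence, Proposition \ref{Prop:Oracle} bounds the risk by
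\[
Cd\Lambda^2\big(R/\sqrt{MD}+ND^2/M\big),
\]
which gives (ii). The use of $2M-1$ samples instead of $M$ only affects $C$.

\textbf{Part 2: Arbitrary Estimators.} Let $n$ be the largest power of two with $n\le d$, and let $Q=\lceil(MR^2/n^2)^{1/3}\rceil\ge R$. We embed the points of Lemma \ref{Lem:Cube} in $\R^d$ by appending zeros. The inputs are uniform on $Q$ distant translates of this set, and the labels are $\pm1$.

For $\sigma=(\sigma_1,\ldots,\sigma_Q)\in(\{\pm1\}^n)^Q$, let $f_\sigma$ be $R/Q$ times the sum of the translated functions of Lemma \ref{Lem:Cube} with $\psi=\sigma_q/(2n)$. Then $\|f_\sigma\|_{\gtv}\le R$. The contribution of one translate to the values on another can be made arbitrarily small. Moreover, $\|\mathbf H\psi\|_\infty\le1/2$, the function $\sinh$ is bi-Lipschitz on $[-1/2,1/2]$, and $\mathbf H^T\mathbf H=n\mathbf I$. For distant enough translates, we thus have $|f_\sigma|\le1/2$ on the design and
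\[
\|f_\sigma-f_{\sigma'}\|^2\asymp\frac{R^2}{Q^3n^2}\,\mathrm{d_H}(\sigma,\sigma'),
\]
where $\mathrm{d_H}$ is the Hamming distance. The Kullback--Leibler divergence between the sample laws of two neighbors is at most $CMR^2/(Q^3n^2)\le C$. Assouad's lemma \cite[Theorem 2.12]{Tsy} bounds the risk below by $c\,nQ\cdot R^2/(Q^3n^2)$, which proves (iii).

\textbf{Part 3: Linear Estimators.} Let the inputs be uniform on $n=\lceil\sqrt M\rceil$ distant points. Their Gram matrix is close to the identity, so half the indicator of any one point is interpolated with gTV norm at most $1$. Draw $f_0$ uniformly among these $n$ functions and their negatives, with labels $\pm1$.

The $n$ values of $f_0$ are centered and uncorrelated, with variance $1/(4n)$. Given the inputs, the noise terms have variance at least $3/4$ and are uncorrelated with each other and with these values. At a point that is sampled $M_i$ times, every linear prediction therefore has mean-squared error at least $(4n+4M_i/3)^{-1}$. By convexity, the average over the points is at least $(4n+4M/(3n))^{-1}$, which proves (iv).

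\textbf{Part 4: Polynomial-Time Estimators.} Suppose that such an estimator exists. We hide the unknown spike among spikes that we generate ourselves, learn their sum, and correlate the result with fresh data. The passage from learning to testing is in the spirit of \cite{BM}, and the duplication of Gaussian observations is the cloning of \cite{BBH}.

Fix an order $j\ge7$ from Hypothesis \ref{Hyp} with $5j\varepsilon/2>C_0+6$. Let $n'\in[n,2n)$ be a power of two, and set $d=jn'$. With the points of Lemma \ref{Lem:Cube} in $\R^{n'}$, define $\x_S=(\boldsymbol\xi_{i_1},\ldots,\boldsymbol\xi_{i_j})$ for $S=(i_1,\ldots,i_j)\in\{1,\ldots,n\}^j$.

We say that $\theta\in\{\pm1\}^n$, padded with zeros, is \emph{spread} if $\|\mathbf H^T\theta\|_\infty\le\sqrt{n'}\log n$. By Hoeffding's inequality, a uniform $\theta$ fails to be spread with probability at most $4n\,\mathrm e^{-(\log n)^2/2}$. If $\theta$ is spread, then Lemma \ref{Lem:Cube} with $\psi=\mathbf H^T\theta/(2n'^{3/2}\log n)$ realizes the values $\beta\theta$, where $\beta\ge1/(8\sqrt n\log n)$. Taking products of measures, we see that a rank-one sign tensor with spread factors is interpolated on $(\x_S)$ with gTV norm at most $\beta^{-j}$.

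We set
\[
\mu=\frac{n^{-j/4-1}}{\sqrt2},\quad Q=\lfloor n^{j/2-3}\rfloor,\quad L=2\lceil n^{3j/2}\rceil,\quad M=\frac{Ln^j}2,\quad \omega=\frac{\mu}{\sqrt L\log n}.
\]
Given $\mathbf T$, the test proceeds in four steps.
\begin{enumerate}
\item Form $\mathbf T'=(\mathbf T+\mathbf G')/\sqrt2$ and $\mathbf T''=(\mathbf T-\mathbf G')/\sqrt2$, where $\mathbf G'$ is a fresh Gaussian tensor. Their noises are independent. Draw fresh spikes $\Theta_2,\ldots,\Theta_Q$, and set $\mathbf Y=\mathbf T''+\mu\sum_{q\ge2}\Theta_q$.
\item For each $S$, form the $L$ copies $Y_S/\sqrt L+g_l-\bar g$, where $g_1,\ldots,g_L$ are fresh standard Gaussians with average $\bar g$.
\item Draw $M$ inputs uniformly among the $\x_S$. Assign to each an unused copy $Y$ for its index, and draw a label $\pm1$ with mean $[Y]_{\log n}/\log n$. If the copies run out, report no spike.
\item Run the estimator $\tilde f$ on this sample, and set $\hat F_S=\tilde f(\x_S)/\omega$. Report a spike if $\ip{\hat{\mathbf F}}{\mathbf T'}>n^{1/4}\|\hat{\mathbf F}\|_2$.
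\end{enumerate}
This takes polynomial time. Without a spike, $\mathbf T'$ is standard Gaussian and independent of $\hat{\mathbf F}$, so the probability of error tends to zero.

Now suppose that there is a spike $\Theta_1$, and let $\mathbf F=\sum_{q\le Q}\Theta_q$. Given the spikes, the copies are independent Gaussians with variance $1$ and means $\mu F_S/\sqrt L\in[-1,1]$. The probability that they run out and the bias caused by clipping are both smaller than every power of $n$. Up to $o(1)$ in total variation, we may thus assume that, given the spikes, the sample is i.i.d.\ with labels $\pm1$ and $f_0(\x_S)=\omega F_S$. In this model, the spikes are exchangeable jointly with $\hat{\mathbf F}$.

Let $\boldsymbol\Gamma=[n^{-j}\ip{\Theta_q}{\Theta_{q'}}]$. The expected squared Frobenius norm of $\boldsymbol\Gamma-\mathbf I$ is at most $Q^2n^{-j}\to0$. Hence, the event $\mathcal E$ that all factors are spread and that $\boldsymbol\Gamma\preceq2\mathbf I$ has probability $1-o(1)$. On $\mathcal E$, for large $n$,
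\[
\|f_0\|_{\gtv}\le\omega Q\beta^{-j}=O(n^{-4}(\log n)^j)\le1.
\]
The assumed risk is $O(n^{C_0-3j/2-5j\varepsilon/2})$, whereas $\omega^2Q\asymp n^{-3j/2-5}/(\log n)^2$. Therefore, $\E[\mathbf 1_{\mathcal E}\|\hat{\mathbf F}-\mathbf F\|_2^2]=o(Qn^j)$. By exchangeability,
\[
\E\big[\mathbf 1_{\mathcal E}\ip{\hat{\mathbf F}-\mathbf F}{\Theta_1}^2\big]
=\frac1Q\,\E\Big[\mathbf 1_{\mathcal E}\sum_q\ip{\hat{\mathbf F}-\mathbf F}{\Theta_q}^2\Big]
\le\frac{2n^j}Q\,o(Qn^j)=o(n^{2j}).
\]
Moreover, $\ip{\mathbf F}{\Theta_1}$ has mean $n^j$ and variance at most $Qn^j$, while $\|\mathbf F\|_2^2\le2Qn^j$ on $\mathcal E$. With probability $1-o(1)$, we thus have $\ip{\hat{\mathbf F}}{\Theta_1}\ge n^j/2$ and $\|\hat{\mathbf F}\|_2\le2\sqrt{Qn^j}$. Conditionally on such an outcome, $\ip{\hat{\mathbf F}}{\mathbf T'}/\|\hat{\mathbf F}\|_2$ is Gaussian with variance $1$ and mean at least $\frac\mu4\sqrt{n^j/Q}\ge c\sqrt n$. The test succeeds, which contradicts Hypothesis \ref{Hyp}.
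\end{proof}

\section{Discussion and Illustration}

\subsection{Adaptive Centers Double the Degree}

Theorem \ref{Thm:Main} concerns worst cases. We now identify the function that \eqref{Pb:gTV} learns for individual targets when the inputs are uniform on the unit sphere of $\R^d$. Let $\Proj_j$ be the orthogonal projector onto the spherical harmonics of degree $j$, and define $\Proj_{\le j}$ and $\Proj_{>j}$ accordingly.

\begin{theorem}[Degree doubling]\label{Thm:Sphere}
Fix an integer $\ell\ge1$ and $\delta\in(0,1/2)$. Let $d\to\infty$ with $d^{\ell+\delta}\le M\le d^{\ell+1-\delta}$, and let the inputs be uniform on the unit sphere.
\begin{enumerate}[label=(\roman*)]
\item With probability $1-o(1)$, the following holds simultaneously for all finite families of radial kernels, all $\lambda>0$, and all labels in $[-1,1]$: every solution of \eqref{Pb:gTV} satisfies
\[
\|\Proj_{>2\ell}\hat f\|\le C_\ell(\log d)^{1+\ell/2}d^{-\delta/2}.
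\]
\item Suppose that the kernels are radial and that the measure $\nu$ of $\kk_1$ does not depend on $d$. Suppose that $f_0$ depends on $\x$ only through $\mathbf U^T\x$, where $\mathbf U$ has a fixed number $q$ of orthonormal columns. Then, with $\lambda=(M/d^\ell)^{3/4}$,
\[
\|\hat f-\Proj_{\le2\ell}f_0\|\to0\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{App:Sphere}. In (i), the number, widths, and weights of the kernels may depend on $d$ and on the data. In (ii), the estimator does not know $\mathbf U$, and $f_0$ needs no smoothness.

For comparison, the three fixed-center methods return an element of the span $V$ of the $NM$ functions $\kk_n(\cdot,\x_m)$. Under a uniformly random rotation of $f_0$, the space $\Proj_jV$ captures on average at most a fraction $NM/\mathrm{rank}(\Proj_j)$ of $\|\Proj_jf_0\|^2$. For a bounded number of prescribed kernels, their average risk is thus at least $\|\Proj_{>\ell}f_0\|^2-o(1)$. This is the standard dimension argument (see, {\it e.g.}, \cite{KMS}).

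As an example, let $f_0$ be a random rotation of $\mathrm{sign}(x_1x_2x_3x_4)$, whose lowest harmonic has degree $4$. The fixed-center methods need $d^{4-o(1)}$ samples to improve on the zero predictor, whereas $d^{2+\delta}$ samples suffice for \eqref{Pb:gTV}.

\subsection{Scope of the Results}

Theorem \ref{Thm:Flat} holds for arbitrary points. Consequently, the upper bounds of Theorem \ref{Thm:Main} remain valid when each kernel is composed with its own mixture matrix, as in \cite{AU}. Proposition \ref{Prop:Oracle} also extends them to targets outside the gTV ball.

We do not claim that the logarithms, the powers of $N$, or the power of $d$ in Theorem \ref{Thm:Main}(ii) are optimal. Our polynomial-time estimator is not a sparse kernel expansion, and it solves one semidefinite program per prediction. Theorem \ref{Thm:Sphere} concerns exact solutions of \eqref{Pb:gTV} and makes no computational claim.

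\section{Conclusion}

Learning the centers changes the exponent of the learning rate in every dimension. For separable kernels, it raises the exponent from $1/2$ to $2/3$. Polynomial time reaches $3/5$, and no more if tensor PCA is hard. For radial kernels on the sphere, it doubles the degree that is learned. It remains open whether $3/5$ is attainable for all radial kernels, and whether an efficient method can attain it with a sparse kernel expansion.

\appendix

\section{Proof of Proposition \ref{Prop:Oracle}}\label{App:Oracle}

\begin{proof}
{\bf A Maximal Inequality.} Fix an $(r,W)$-flat set $B$ as in the statement. For $i$ in a set $J$ of indices, let $\psi_i$ be $L$-Lipschitz and bounded by $L$, and let the $\zeta_i\in[-1,1]$ be independent and centered. We claim that, for $\kappa>0$ and $\lambda\ge12LW$,
\begin{equation}\label{Eq:Offset}
\E\sup_{|u|_B\le2M}\Big(\sum_{i\in J}\big(\zeta_i\psi_i(u_i)-\kappa\psi_i(u_i)^2\big)-\frac\lambda3|u|_B\Big)\le C(L,\kappa)\,r\log M.
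\end{equation}

We may assume that $W\le2M$, since the cube has width at most $2M$. By symmetry, the elements of $K$ have Euclidean norm at most $2W$. Given $u$, let $R$ be the smallest integer power of two in $[1/M,4M]$ with $R\ge|u|_B$. Then $|u|_B\ge R/2-1/M$, so $\lambda|u|_B/3\ge2LWR-8L$. Moreover, $u\in v+RK$ for some $v\in V$ with $\|v\|_2\le20M^2$.

We replace $v$ by an element of a $(1/M)$-net of this ball of $V$. The net has at most $(60M^3)^r$ points, and the sum in \eqref{Eq:Offset} changes by at most a constant. The resulting supremum is convex in $\zeta$. In the convex order, each $\zeta_i$ is dominated by a random sign, and hence by $2g_i$. It therefore suffices to bound $\E\max_{R,v}Z_{R,v}$, where
\[
Z_{R,v}=\sup_{u\in v+RK}\big(2\ip g{\psi(u)}-\kappa\|\psi(u)\|_2^2\big)-2LWR
\]
and $\psi(u)=(\psi_i(u_i))_{i\in J}$. Applying \ref{G2} and then \ref{G1} to the set $\kappa\psi(v+RK)$ gives $\E\,\mathrm e^{\kappa Z_{R,v}/2}\le1$. Hence, $\E\max Z_{R,v}$ is at most $2/\kappa$ times the logarithm of the number of pairs $(R,v)$. This proves \eqref{Eq:Offset}.

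{\bf The Risk Bound.} Set $\epsilon_i=y_i-f_0(\x_i)$, $\Delta_i=[\hat u_i]_T-f_0(\x_i)$, $A=\sum_{i\in I}\Delta_i^2$, and $A'=\sum_{i\notin I}\Delta_i^2$. Comparison with $u=0$ gives $|\hat u|_B\le2M$, since $\lambda\ge1$. Clipping does not increase the loss, and $B_0\subseteq B$. Thus, for every $f$,
\[
A-2\sum_{i\in I}\epsilon_i\Delta_i+\lambda|\hat u|_B\le\sum_{i\in I}\big((f(\x_i)-y_i)^2-\epsilon_i^2\big)+\lambda\|f\|_{\gtv}+1.
\]
The right-hand side has expectation $M\|f-f_0\|^2+\lambda\|f\|_{\gtv}+1$. Subtracting the left-hand side from $(1-\eta)A'$ leaves
\begin{multline*}
\Big(\big(1-\tfrac{3\eta}4\big)(A'-A)-\tfrac\eta4(A+A')-\tfrac{2\lambda}3|\hat u|_B\Big)\\
+\Big(2\sum_{i\in I}\epsilon_i\Delta_i-\tfrac\eta2A-\tfrac\lambda3|\hat u|_B\Big).
\end{multline*}
This is always at most $CM$, so the inputs for which $B$ is not flat contribute at most $C\delta M$. We now fix inputs for which $B$ is flat.

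Given $I$, we bound the second bracket by \eqref{Eq:Offset} with $\zeta_i=\epsilon_i/2$ and $\psi_i(t)=4([t]_T-f_0(\x_i))$.

For the first bracket, we generate $I$ by pairing the indices at random and selecting one index per pair with a fair coin. Then $A'-A=\sum_i\zeta_i\Delta_i^2$ with signs $\zeta_i$. Given the pairing, these signs are independent among the first members of the pairs, and also among the second members. We apply \eqref{Eq:Offset} to each of these two sets with $\psi_i(t)=(1-3\eta/4)([t]_T-f_0(\x_i))^2$, using $\Delta_i^2\ge\Delta_i^4/(T+1)^2$.

Both brackets thus have expectation at most $Cr\log M$. Dividing by $M$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{Thm:Sphere}}\label{App:Sphere}

Here, constants may depend on $\ell$, and in Parts 4 and 5 also on $q$ and on the measure of $\kk_1$. Let $Q_j$ be the Gegenbauer polynomial of degree $j$ for the sphere, with $Q_j(1)=1$. We use the following facts.
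\begin{enumerate}[label=(S\arabic*)]
\item We have $\ip{Q_j(\x^T\cdot)}{Q_j(\x'^T\cdot)}=Q_j(\x^T\x')/\mathrm{rank}(\Proj_j)$, with $\mathrm{rank}(\Proj_j)\le d^j$. The monomial $t^j$ is a nonnegative combination of $Q_0,\ldots,Q_j$. For fixed $j$, the coefficient of $Q_j$ tends to $1$ as $d\to\infty$.\label{S1}
\item If $M\le d^{\ell+1-\delta}$, then $\mathbf Q=[Q_{\ell+1}(\x_m^T\x_{m'})]$ satisfies $\E\|\mathbf Q-\mathbf I\|_{\rm op}\to0$ \cite[Proposition 3]{GMMM}.\label{S2}
\item For a unit vector $\theta$, $\|(\theta^T\cdot)^j\|\le C_jd^{-j/2}$. Polynomials $F$ of degree at most $j$ satisfy $\|F\|_{L_4}\le C_j\|F\|$ \cite{Bec}.\label{S3}
\item Polynomials $F$ of degree at most $J$ satisfy $\sqrt{d-1}\,\|\Proj_{\ell+1}F\|\le J\sup|F|$ on the sphere. Indeed, Bernstein's inequality on great circles bounds the spherical gradient by $J\sup|F|$, and the nonzero Laplace eigenvalues are at least $d-1$.\label{S4}
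\end{enumerate}

\begin{proof}
For unit vectors $\x,\theta$ and a radius $r\ge0$, a radial kernel expands as
\begin{equation}\label{Eq:Series}
\kk(\x,r\theta)=\sum_{j\ge0}b_j(r)(\theta^T\x)^j,\qquad b_j(r)=\int\mathrm e^{-\gamma(1+r^2)}\frac{(2\gamma r)^j}{j!}\,\mathrm d\nu(\gamma),
\end{equation}
where $b_j\ge0$ and $\sum_jb_j\le1$. To prove (i), we show that interpolating all the labels costs less than producing a component of degree above $2\ell$. This is done in Parts 1 and 2. Parts 3 to 5 prove (ii).

\textbf{Part 1: Coefficients of a Radial Kernel.} Fix one kernel, and set
\[
\sigma=\sup_r\sum_{j>\ell}b_j(r),\qquad\beta=\sup_rb_{\ell+1}(r)\le\sigma.
\]
At $r=1$, the integrands in \eqref{Eq:Series} are Poisson probabilities with mean $2\gamma$. Hence, $\nu([1,\infty))\le C\sigma$.

We first bound $b_{2\ell+1}(r)$. Since $(\gamma r)^\ell\mathrm e^{-3\gamma r^2/4}\le C\gamma^{\ell/2}$, the range $\gamma\le\log d$ contributes at most $C(\log d)^{\ell/2}b_{\ell+1}(r/2)$. For $\gamma>\log d$, the integrand is at most $C\gamma^{\ell+1/2}\mathrm e^{-\gamma}\le Cd^{-1/2}$, so this range contributes at most $C\sigma d^{-1/2}$. The terms of \eqref{Eq:Series} with $j\ge2\ell+2$ add up to at most $\sigma|\theta^T\x|^{2\ell+2}$ in absolute value. By \ref{S3}, we obtain
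\begin{equation}\label{Eq:High}
\sup_{\z}\|\Proj_{>2\ell}\kk(\cdot,\z)\|\le C(\log d)^{\ell/2}\beta d^{-\ell-1/2}+C\sigma d^{-\ell-1}.
\end{equation}

Next, let $r\notin(1/2,2)$, so that $\frac94r\le\frac9{10}(1+r^2)$. Then
\[
\sum_{j>\ell}(9/8)^jb_j(r)\le C\int(\gamma r)^{\ell+1}\mathrm e^{-\gamma(1+r^2)/10}\,\mathrm d\nu(\gamma).
\]
The range $\gamma\le1$ contributes at most $Cb_{\ell+1}(r/4)$, and the integrand is uniformly bounded for $\gamma\ge1$. Therefore,
\begin{equation}\label{Eq:Trunc}
\sum_{j>J}b_j(r)\le C(8/9)^J\sigma,\qquad J\ge\ell,\quad r\notin(1/2,2).
\end{equation}
Since $b_{\ell+1}(r/4)\ge4^{-\ell-1}b_{\ell+1}(r)$, some $r_*\notin(1/2,2)$ satisfies $b_{\ell+1}(r_*)\ge c\beta$.

\textbf{Part 2: The Cost of Interpolation.} By \ref{S2}, the event $\mathbf Q\succeq\mathbf I/2$ has probability $1-o(1)$. The rest of the proof of (i) is deterministic on this event. For $p\in\R^M$, set
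\[
\|p\|_*=\sup_{n,\z}\Big|\sum_mp_m\kk_n(\x_m,\z)\Big|,\qquad\varrho=\min_{\|p\|_2=1}\|p\|_*.
\]
Let $p$ attain the minimum, and let $\kk$ be any of the $N$ kernels.

By \ref{S1}, $[(\x_m^T\x_{m'})^{j}]\succeq c\mathbf I$ for $j=\ell+1$. By the Schur product theorem, the same bound holds for all larger $j$. Hence, for every $r$,
\[
\|p\|_1\|p\|_*\ge\sum_{m,m'}p_mp_{m'}\kk(\x_m,r\x_{m'})\ge c\sum_{j>\ell}b_j(r).
\]
This gives $\sigma\le C\sqrt M\varrho$ and, in particular, $\varrho>0$.

Now consider $F(\theta)=\sum_mp_m\sum_{j\le J}b_j(r_*)(\theta^T\x_m)^j$. By \eqref{Eq:Trunc}, it differs from $\sum_mp_m\kk(\x_m,r_*\theta)$ by at most $C(8/9)^J\sigma\sqrt M\le C(8/9)^JM\varrho$. With $J=\lceil C\log d\rceil$, we thus have $\sup|F|\le2\varrho$. By \ref{S1}, $\Proj_{\ell+1}F=b\sum_mp_mQ_{\ell+1}(\x_m^T\cdot)$ with $b\ge c\beta$. It follows that $\|\Proj_{\ell+1}F\|\ge c\beta d^{-(\ell+1)/2}$, and \ref{S4} yields $\beta\le C\varrho\,d^{\ell/2}\log d$.

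The compact convex set $\{(f(\x_m))_m:\|f\|_{\gtv}\le1\}$ has support function $\|\cdot\|_*$, so it contains the Euclidean ball of radius $\varrho$. The labels are thus interpolated with gTV norm at most $\sqrt M/\varrho$. An interpolant has zero loss, so $\|\hat f\|_{\gtv}\le\sqrt M/\varrho$ for every $\lambda>0$. We insert the bounds on $\sigma$ and $\beta$ into \eqref{Eq:High} for each kernel and obtain
\[
\|\Proj_{>2\ell}\hat f\|\le C(\log d)^{1+\ell/2}\sqrt{M/d^{\ell+1}}+CM/d^{\ell+1}.
\]
This proves (i).

\textbf{Part 3: Flatness on the Sphere.} Consider $2M$ uniform points. By \eqref{Eq:Series}, $B_0\subseteq V+K$. Here, $V$ consists of the sampled polynomials of degree at most $\ell$, so $\dim V\le(d+1)^\ell$. The set $K$ is the closed convex hull of the vectors $\pm((\theta^T\x_i)^j)_i$ with $j>\ell$ and $\|\theta\|_2\le1$.

We apply the norm bound for matrices with independent sub-Gaussian rows \cite[Theorem 4.6.1]{Ver} and a union bound. With probability $1-o(1)$, we have $\sum_{i\in S}(\theta^T\x_i)^2\le C_1\log d$ for all such $\theta$ and all sets $S$ of $d$ indices. Let $\tau^2=2C_1(\log d)/d$. Then fewer than $d$ indices satisfy $|\theta^T\x_i|>\tau$. Since $j\ge2$, replacing $\theta^T\x_i$ by $[\theta^T\x_i]_\tau$ changes each generator of $K$ by at most $C_1\log d$ in $\ell_1$ norm. This changes the width by at most $C(\log d)^{3/2}$.

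The map $t\mapsto[t]_\tau^j$ is $j\tau^{j-1}$-Lipschitz and vanishes at zero. The set $\{(\theta^T\x_i)_i:\|\theta\|_2\le1\}$ has width at most $\sqrt{2M}$. By \ref{G1},
\[
\mathrm w(K)\le C(\log d)^{3/2}+2\sqrt{2M}\sum_{j>\ell}j\tau^{j-1}\le C(\log d)^{\ell+1}\sqrt{M/d^\ell}.
\]
Since $M/d^\ell\ge d^\delta$, this is $o(\lambda)$. Also, $(d+1)^\ell\log M=o(M)$.

\textbf{Part 4: An Approximant.} Let $F_0=\Proj_{\le2\ell}f_0$. It is invariant under the orthogonal maps that fix the columns of $\mathbf U$. Hence, on the sphere, it is a polynomial of degree at most $2\ell$ in $\sqrt d\,\mathbf U^T\x$. Its coefficients are bounded, because $\|F_0\|\le1$ and the moments of $\sqrt d\,\mathbf U^T\x$ converge to those of a standard Gaussian vector. Powers of linear forms span the polynomials in $q$ variables. Thus, $F_0$ is a combination of functions $d^{j/2}(\theta^T\x)^j$, with $j\le2\ell$ and $\|\theta\|_2=1$, whose coefficients have bounded $\ell_1$ norm.

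For the kernel $\kk_1$, the function $b_j$ does not depend on $d$ and vanishes to order exactly $j$ at $r=0$. Hence, $b_0,\ldots,b_{2\ell}$ are linearly independent, and there are fixed radii $r_0,\ldots,r_{2\ell}$ for which $[b_j(r_l)]$ is invertible. A fixed combination of the functions $\kk_1(\x,r_l\theta)$ therefore equals $(\theta^T\x)^j+O(|\theta^T\x|^{2\ell+1})$. By \ref{S3}, we obtain $f$ with
\[
\|f\|_{\gtv}\le Cd^\ell,\qquad\|f-F_0\|\le Cd^{-1/2}.
\]
Note that $\lambda d^\ell/M\to0$. Set $\Delta=\|f_0-F_0\|\le1$. Since $\eta$ is arbitrary, Proposition \ref{Prop:Oracle} and Part 3 give $\E\|[\hat f]_T-f_0\|^2\le\Delta^2+o(1)$ for every fixed $T\ge1$.

\textbf{Part 5: Removing the Clipping.} Let $\hat F=\Proj_{\le2\ell}\hat f$. By (i), $\|\hat f-\hat F\|\to0$ in probability. Clipping is bounded and $1$-Lipschitz, so
\begin{equation}\label{Eq:Clipped}
\E\|[\hat F]_T-f_0\|^2\le\Delta^2+o(1).
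\end{equation}
Fix $A\ge2$, and let $\mathcal A$ be the event $\|\hat F\|\le2A$. Outside $\mathcal A$, \ref{S3} and the Paley--Zygmund inequality give $|\hat F|\ge A$ on a set of measure at least $c$. Hence, \eqref{Eq:Clipped} with $T=A$ shows that $\mathbb P(\mathcal A^{\rm c})\le C/A^2+o(1)$.

On $\mathcal A$, we have $\|\hat F-[\hat F]_T\|\le\|\hat F\|_{L_4}^2/T\le CA^2/T$. Moreover, $\|\hat F-f_0\|^2=\Delta^2+\|\hat F-F_0\|^2$. Thus, \eqref{Eq:Clipped} yields
\[
\E\big[\mathbf 1_{\mathcal A}\|\hat F-F_0\|^2\big]\le\mathbb P(\mathcal A^{\rm c})+CA^3/T+o(1).
\]
We let $d$, then $T$, then $A$ tend to infinity. This shows that $\|\hat F-F_0\|\to0$ in probability, which proves (ii).
\end{proof}

\end{document}
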